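\documentclass[3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
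\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ttl}[1]{\mbox{}\emph{(#1):}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}
\title{\bf Smooth Universal Formulas for Safe Control\\ of Size Nearly Linear in the Number of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Universal formula, control Lyapunov function, control barrier function, hard-constrained neural network
\end{keyword}

\begin{abstract}
We study the cost of smoothly selecting an input in $\real^m$ that satisfies $N$ strictly feasible affine inequalities. The universal formula of Mestres, Cort\'es and Sontag makes such a selection implicitly, as a minimizer. Its neural network approximations are guaranteed to be accurate only on compact sets, and give up either smoothness or guaranteed feasibility. We show that a single finite network, made of arithmetic operations (including division) and one smooth, non-analytic activation, solves every strictly feasible system and is infinitely differentiable in the coefficients. The norm of its output is at most $1+\epsilon$ times the least possible one, plus an arbitrarily small tolerance. Its size is $N\log^5(2N)$ times a polynomial in $m$ and $\log(2/\epsilon)$, with no dependence on a feasibility margin or condition number. The dependence on $N$ is optimal up to the logarithmic factor. The polynomial dependence on $m$ uses the strongly polynomial linear programming algorithm of recent preprints; for fixed $m$ that algorithm is not needed, and one can take $\epsilon=0$. As an application, we obtain neural controllers that are smooth, satisfy the constraints wherever these are strictly feasible, and retain universal approximation on compact subsets of that region. The results assume exact real arithmetic, and the wiring that achieves nearly linear size comes from a probabilistic argument.
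\end{abstract}
\end{frontmatter}

\section{Introduction}

An autonomous system often has few actuators and many requirements. A vehicle in a cluttered environment, for instance, must reach its goal, respect its input limits, and avoid every obstacle that it detects. Control Lyapunov functions (CLFs) and control barrier functions (CBFs) express these requirements as affine inequalities in the input. A universal formula turns the coefficients of the inequalities into an admissible input, in a way that is smooth and independent of the plant. This paper asks how long such a formula has to be.

\subsection{Literature Review}

Artstein's theorem~\cite{Art83} and its extension to several inequalities~\cite{OC19} give smooth admissible feedbacks without constructing them. For one inequality, Sontag's formula~\cite{Son89} is explicit. Weighted centroids~\cite{OC19,OCAC26} give explicit smooth formulas for two constraints, for linearly independent normals, and for mirrored pairs, while~\cite{WK26} treats safe stabilization with a single input. The quadratic program (QP) of~\cite{Ames17} accepts any number of constraints and has a piecewise closed form~\cite{Explicit25}. However, the number of pieces grows combinatorially, and the solution need not be locally Lipschitz~\cite{MAC25}.

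The closest work is that of Mestres, Cort\'es and Sontag~\cite{MCS25}. For any number $N$ of strictly feasible inequalities $A_i+\bB_i^\top\bk<0$ in $\bk\in\real^m$, they prove that the minimizer $k^*$ of
\[
 -\sum_{i=1}^N\frac{\norm{\bB_i}^2+\norm{\bk}^2}{2(A_i+\bB_i^\top\bk)}
\]
over the solution set is a $\Cc^\infty$ function of the coefficients. Having no closed form for $N\geq2$, they approximate $k^*$ by a neural network (NN) on compact sets of feasible data, with an estimated $O(\epsilon^{-Nm})$ parameters for accuracy $\epsilon$. Projection layers~\cite{HardNet,Pinet} can restore feasibility, at the price of smoothness, and~\cite{MCS25} asks for an architecture that combines smoothness, hard constraints and universal approximation. The later CAffNet layer~\cite{CAffNet} enforces arbitrarily many constraints in closed form. It enumerates subsets of up to $m$ constraints and makes a nonsmooth choice among the resulting candidates.

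We also draw on linear programming. A strongly polynomial algorithm over the reals was recently given by OpenAI~\cite{OpenAI26} and accelerated by Li, Tang and Fang~\cite{LTF26}. Clarkson~\cite{Cla95} reduced programs with many constraints to small ones by sampling and reweighting. These algorithms branch on the data, so their outputs need not be continuous.

\subsubsection*{Statement of Contributions}

Our main result, Theorem~\ref{thm:main}, replaces the implicit formula of~\cite{MCS25} by a finite network with the same domain, namely all strictly feasible systems. The network is $\Cc^\infty$, satisfies every inequality strictly, and returns an input of norm at most $(1+\epsilon)\rho+\delta$. Here $\rho$ is the norm of the minimum-norm input, and $\delta>0$ is an arbitrary tolerance that does not affect the size. In exact real arithmetic, the network has
\[
 \text{size } N\log^5(2N)\poly(m,\log(2/\epsilon))
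 \quad\text{and depth }\log^3(2N)\poly(m,\log(2/\epsilon)).
\]
These bounds use the algorithm of~\cite{OpenAI26,LTF26} as a black box. For fixed $m$ we obtain size $O(N\log^5(2N))$, with $\epsilon=0$, without it. We are not aware of an earlier smooth formula for all strictly feasible systems whose size is even polynomial in $N$ and $m$.

The proof has two parts. Section~\ref{sec:poly} constructs, deterministically, a formula of polynomial size. Section~\ref{sec:linear} shows that a formula for $N$ constraints can be assembled, along a fixed randomly chosen wiring, from copies of any formula for only $\poly(m)\log^3(2N)$ constraints. Section~\ref{sec:control} then uses the result as an output layer, which answers the question of~\cite{MCS25} on hard-constrained NNs in exact arithmetic.

\subsubsection*{Notation}

We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. The Euclidean norm is $\norm{\cdot}$, the convex hull is $\conv$, and $\sgn$ takes values in $\{-1,0,1\}$. Inequalities between vectors hold componentwise. Each occurrence of $\poly(\cdot)$ stands for a polynomial with absolute coefficients and degree, and all sizes and depths are upper bounds. A \emph{positive combination} is a linear combination whose coefficients are nonnegative and not all zero.

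\section{Problem Statement}

Let $\dot\bx=f(\bx)+g(\bx)\bu$ be a control-affine system with state $\bx\in\real^n$ and input $\bu\in\real^m$. The input is required to satisfy
\begin{equation}\label{eq:constraints}
 a_i(\bx)+b_i(\bx)^\top\bu<0,\qquad i\in[N],
\end{equation}
and $\Fc$ denotes the set of states at which~\eqref{eq:constraints} has a solution.

\begin{example}\ttl{Safe stabilization}
A CLF $V$ with decay rate $W$ contributes the pair $a=\nabla V^\top f+W$, $b=g^\top\nabla V$. Each CBF $h$ with gain function $\alpha$ contributes $a=-\nabla h^\top f-\alpha(h)$, $b=-g^\top\nabla h$. Each facet of a polytopic input set contributes a constant pair.
\end{example}

Our hypotheses are those of~\cite{MCS25}.

\begin{assumption}\ttl{Regularity and feasibility}\label{as:main}
The functions $a_i,b_i$ are of class $\Cc^l$ for some $l\geq0$, and the open set $\Fc$ is nonempty.
\end{assumption}

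A universal formula sees only the coefficients $\bp=(\bA,\bB)$, where $\bA\in\real^N$ has entries $A_i$ and $\bB\in\real^{N\times m}$ has rows $\bB_i^\top$. Let
\[
 \Kc_\bp=\{\bk\in\real^m:\bA+\bB\bk<0\},\qquad
 \Pc_{N,m}=\{\bp:\Kc_\bp\neq\emptyset\}.
\]
For $\bp\in\Pc_{N,m}$, the closure of $\Kc_\bp$ is $\{\bk:\bA+\bB\bk\leq0\}$. We denote its point of least norm by $\bk_{\rm QP}$ and put $\rho(\bp)=\norm{\bk_{\rm QP}}$.

Fix an activation $\phi\in\Cc^\infty(\real)$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. One choice is the smoothed ReLU given by $\phi(s)=se^{-1/s}$ for $s>0$. The smooth step
\[
 \sigma(s)=\frac{\phi(s)}{\phi(s)+\phi(1-s)}
\]
equals $0$ for $s\leq0$, equals $1$ for $s\geq1$, and lies in $(0,1)$ otherwise.

A \emph{network} is a finite sequence of nodes, some of which are marked as outputs. Each node is an input, a real constant, the result of applying $+$, $-$, $\times$ or $\div$ to two earlier nodes, or the result of applying $\phi$ to one. The \emph{size} is the number of nodes, and the \emph{depth} is the length of the longest chain of dependencies. The network is \emph{regular} at a point if all its divisors are positive there. By induction on the nodes, the regular points form an open set on which every node is $\Cc^\infty$.

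\begin{definition}\ttl{Finite universal formula}
Let $\epsilon\geq0$. An $(N,m,\epsilon)$-formula is a network $\kappa(\bp,\delta)$ that is regular on $\Pc_{N,m}\times(0,\infty)$ and satisfies, at every point of this set,
\[
 \kappa(\bp,\delta)\in\Kc_\bp,\qquad
 \norm{\kappa(\bp,\delta)}\leq(1+\epsilon)\rho(\bp)+\delta.
\]
\end{definition}

Substituting $a_i(\bx),b_i(\bx)$ in such a formula gives a $\Cc^l$ controller that satisfies~\eqref{eq:constraints} on $\Fc$. The following problem therefore strengthens the one solved in~\cite{MCS25}.

\begin{problem}\label{prob:main}
Find $(N,m,\epsilon)$-formulas of size nearly linear in $N$ and polynomial in $m$.
\end{problem}

\section{A Universal Formula of Polynomial Size}\label{sec:poly}

In this section we turn a linear programming algorithm into a smooth formula. An \emph{algorithm} is a deterministic program in the real-number model~\cite{BCSS}, with exact arithmetic, comparisons, and the constants $0$ and $1$. We quote two results.

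\begin{theorem}\ttl{Linear programming~\cite{OpenAI26}, {\cite[Theorem~1]{LTF26}}}\label{thm:lp}
There is an algorithm that, given a linear program with arbitrary real coefficients and a finite optimum, returns an optimal solution in a number of steps polynomial in the numbers of variables and constraints.
\end{theorem}

\begin{theorem}\ttl{Polyhedral approximation of the norm~\cite{BN01}}\label{thm:bn}
For $\tau\in(0,1]$, there is a system of $O(m\log(2/\tau))$ linear inequalities in $(\bk,t)\in\real^{m+1}$ and $O(m\log(2/\tau))$ auxiliary variables whose solution set projects onto a set $\Lc$ with
\[
 \{(\bk,t):\norm{\bk}\leq t\}\subset\Lc\subset\{(\bk,t):\norm{\bk}\leq(1+\tau)t\}.
\]
\end{theorem}

Replacing a comparison by a smooth step of width $\eta$ gives the wrong answer when the quantity tested is nonzero and of order $\eta$ or less. No fixed width suits all data, so our network computes its own widths. The next lemma, a pigeonhole argument in the style of Siegel's lemma, bounds the number of widths to be tried. A related count of independent scales, for minors, is used in~\cite{OpenAI26}, cf.~\cite[Section~4.2]{LTF26}.

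For positive integers $q,\Delta$, let $\Qc_{q,\Delta}$ be the set of integer polynomials in $q$ variables that have degree at most $\Delta$ and whose coefficients have absolute values summing to at most $2^\Delta$.

\begin{lemma}\ttl{Number of scales}\label{lem:scales}
Let $\nu=q+2$, let $E>3(\nu\Delta)^{q+1}$ be an integer, let $Q_1,\dots,Q_\nu\in\Qc_{q,\Delta}$, and let $\by\in\real^q$. The numbers $x_r=|Q_r(\by)|$ cannot satisfy
\begin{equation}\label{eq:chain}
 0<x_1\leq\tfrac12,\qquad 0<x_{r+1}\leq x_r^E\quad(1\leq r<\nu).
\end{equation}
\end{lemma}

\begin{proof}
Put $F=\nu\Delta E$. To each subset $I$ of $\{0,\dots,E-1\}^\nu$ associate the polynomial $\sum_{\alpha\in I}Q^\alpha$, where $Q^\alpha=\prod_rQ_r^{\alpha_r}$. Its degree is less than $F$, so it involves only monomials from a fixed set of $F^q$. Its coefficients are integers of absolute value at most $E^\nu2^F\leq2^{2F}$. There are thus at most $2^{3F^{q+1}}$ such polynomials, which is less than the number $2^{E^\nu}$ of subsets. Subtracting two equal ones gives an identity
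\begin{equation}\label{eq:relation}
 \sum_\alpha c_\alpha Q^\alpha=0,\qquad c_\alpha\in\{-1,0,1\}\text{ not all zero}.
\end{equation}
Suppose that~\eqref{eq:chain} holds. By induction, $x_r\leq x_1\prod_{j<r}x_j^{E-1}$ for every $r$. Order the multi-indices by the integer $\sum_r\alpha_rE^{r-1}$. Passing to the next multi-index multiplies $|Q^\alpha(\by)|$ by $x_r/\prod_{j<r}x_j^{E-1}\leq1/2$, where $r$ is the first index with $\alpha_r<E-1$. Hence, at $\by$, the first nonzero term of the finite sum~\eqref{eq:relation} is larger in absolute value than all later terms together, a contradiction.
\end{proof}

We can now smooth any algorithm that solves a convex system of strict quadratic inequalities. The final averaging step is the partition-of-unity idea behind~\cite{Art83}, with weights that the network computes.

\begin{lemma}\ttl{Smooth selection from an algorithm}\label{lem:smooth}
Let $U\subset\real^q$ and $T\geq q$. Let $P_j(\by,\bw)$ be finitely many polynomials, of degree at most two in $\bw$, such that $\Wc(\by)=\{\bw:P_j(\by,\bw)>0\ \forall j\}$ is convex for $\by\in U$. Suppose that
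\begin{enumerate}
\item[(a)] the polynomials $\tilde P_j(\by,t,\bw)=t^2P_j(\by,\bw/t)$, at most $T$ in number, can be evaluated with $T$ additions, subtractions and multiplications;
\item[(b)] an algorithm returns a point of $\Wc(\by)$ within $T$ steps for every $\by\in U$.
\end{enumerate}
Then there is a network of size $\poly(T)$, regular on $U$, whose output at each $\by\in U$ belongs to $\Wc(\by)$.
\end{lemma}

\begin{proof}
Remove the divisions from the algorithm by storing each number as a numerator and a positive denominator, and bring the outputs to a common denominator. The standard unrolling of a machine into a circuit~\cite[Chapter~18]{BCSS} then gives a circuit with $S=\poly(T)$ nodes, built from the inputs, the constant $1$ and the operations $+,-,\times,\sgn$. For $\by\in U$, its output $(t,\bw)$ satisfies $t>0$ and $\bw/t\in\Wc(\by)$.

Put $\Delta=2^S$ and $\Qc=\Qc_{q,\Delta}$. If the sign nodes among the first $j$ nodes are replaced by constants in $\{-1,0,1\}$, then by induction node $j$ is an integer polynomial of degree at most $2^j$ with absolute coefficient sum at most $2^{2^j}$. In particular, it belongs to $\Qc$.

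$\bullet$ \underline{One run at width $\eta>0$:}
Replace every sign node by
\[
 \sgn_\eta(\xi)=\sigma(\xi/\eta-1)-\sigma(-\xi/\eta-1).
\]
This function vanishes for $|\xi|\leq\eta$ and equals $\sgn\xi$ for $|\xi|\geq2\eta$. Let $\xi_1,\xi_2,\dots$ be the arguments of these nodes, in order, and let $(t,\bw)$ be the output of the modified circuit. Define the nonnegative numbers
\[
 \mu=\phi(t)\prod_j\phi\big(\tilde P_j(\by,t,\bw)\big),\qquad
 \omega=\frac1{4S}\sum_j\xi_j^2\,\sigma(4-\xi_j^2/\eta^2).
\]
For $\by\in U$, they have the following properties:
\begin{enumerate}
\item[(i)] $\mu>0$ if and only if $t>0$ and $\bw/t\in\Wc(\by)$;
\item[(ii)] if $\omega=0$, then $\mu>0$;
\item[(iii)] if $\omega>0$, then some $Q\in\Qc$ satisfies $0<|Q(\by)|<2\eta$ and $\omega\leq Q(\by)^2$.
\end{enumerate}
Property (i) is immediate. If $\omega=0$, no $\xi_j$ satisfies $0<|\xi_j|<2\eta$. The run then agrees node by node with the original circuit, which gives (ii).

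For (iii), let $\xi$ be the argument of largest absolute value among those with $|\xi_j|<2\eta$. Then $0<\omega\leq\xi^2/4<\eta^2$. If no argument satisfies $\eta<|\xi_j|<2\eta$, all modified sign nodes take values in $\{-1,0,1\}$, so $\xi=Q(\by)$ for some $Q\in\Qc$ and we are done. Otherwise, take the first argument with $\eta<|\xi_j|<2\eta$. All earlier sign nodes take values in $\{-1,0,1\}$, so $\xi_j=Q(\by)$ for some $Q\in\Qc$, and $\omega<\eta^2<\xi_j^2$.

$\bullet$ \underline{Chaining the runs:}
Let $\nu=q+2$ and let $E$ be the least power of two exceeding $3(\nu\Delta)^{q+1}$. The network performs $\nu$ runs. Run $r$ has width $\eta_r$ and produces $(t_r,\bw_r,\mu_r,\omega_r)$, where
\[
 \eta_1=\tfrac14,\qquad \eta_{r+1}=\tfrac12\,\omega_r^E+\mu_r.
\]
By (ii), all widths are positive. Each power takes $\log E=\poly(T)$ squarings.

Suppose that all $\mu_r$ vanish at some $\by\in U$. Then all $\omega_r$ are positive, and (iii) gives $Q_r\in\Qc$ for which $x_r=|Q_r(\by)|$ satisfies $0<x_1<1/2$ and $0<x_{r+1}<\omega_r^E\leq x_r^{2E}$. This implies~\eqref{eq:chain}, contradicting Lemma~\ref{lem:scales}. So some $\mu_r$ is positive. By (i), the output
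\[
 \frac{\sum_r\mu_r\bw_r}{\sum_r\mu_rt_r}
\]
has a positive divisor and is a convex combination of the points $\bw_r/t_r$ with $\mu_r>0$, all of which lie in $\Wc(\by)$.
\end{proof}

To control the norm of the input, we apply the lemma to a primal-dual system.

\begin{proposition}\ttl{Polynomial size}\label{prop:poly}
Let $N,m\geq1$.
\begin{enumerate}
\item[(i)] For $\epsilon\in(0,1]$, there is an $(N,m,\epsilon)$-formula of size $\poly(N,m,\log(2/\epsilon))$.
\item[(ii)] There is an $(N,m,0)$-formula of size $(2N)^{O(m)}$.
\end{enumerate}
Only part (i) uses Theorem~\ref{thm:lp}.
\end{proposition}

\begin{proof}
Let $\bp\in\Pc_{N,m}$, $\delta>0$ and $\rho=\rho(\bp)$. For $\bl\in\real^N$, define
\[
 \Psi(\bl)=2\bA^\top\bl-\norm{\bB^\top\bl}^2,\qquad
 G(\bk,\bl)=\norm{\bk}^2-(1+\epsilon)^2\Psi(\bl).
\]
Since $G$ is convex, so is the set
\[
 \Wc=\{(\bk,\bl):\bA+\bB\bk<0,\ \bl>0,\ G(\bk,\bl)<\delta^2\}.
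\]
For $\bl\geq0$ we have $\rho^2\geq\norm{\bk_{\rm QP}}^2+2\bl^\top(\bA+\bB\bk_{\rm QP})\geq\Psi(\bl)$. Hence every point of $\Wc$ has $\bk\in\Kc_\bp$ and $\norm{\bk}\leq(1+\epsilon)\rho+\delta$. By Lemma~\ref{lem:smooth}, it suffices to find a point of $\Wc$ by an algorithm whose running time obeys the stated bounds. The input $\by$ consists of $\bp$, $\delta$ and, in (i), $\epsilon$ and the coefficients of the system in Theorem~\ref{thm:bn}. All but $\bp$ and $\delta$ become constants of the network.

It is enough to compute a point $\bk^\circ\in\Kc_\bp$ and a pair with
\begin{equation}\label{eq:pair}
 \bA+\bB\bar\bk\leq0,\qquad\bar\bl\geq0,\qquad G(\bar\bk,\bar\bl)\leq0.
\end{equation}
Indeed, let $\mathbf 1$ be the all-ones vector and $\theta=\delta^2/(\delta^2+|G(\bk^\circ,\mathbf 1)|)\in(0,1]$. By convexity, $(1-\theta)(\bar\bk,\bar\bl)+\theta(\bk^\circ,\mathbf 1)\in\Wc$. We obtain $\bk^\circ$ from the linear program
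\begin{equation}\label{eq:slack}
 \max\{s:\ s\leq1,\ \bA+\bB\bk+s\mathbf 1\leq0\},
\end{equation}
whose value is positive. For~\eqref{eq:pair}, recall that the optimality conditions of the QP provide $\bl^*\geq0$, supported on the active constraints, with $\bk_{\rm QP}=-\bB^\top\bl^*$. Thus $\norm{\bB^\top\bl^*}=\rho$ and $\bA^\top\bl^*=\rho^2$.

$\bullet$ \underline{Part (i):}
Take $\Lc$ from Theorem~\ref{thm:bn} with $\tau=\epsilon/3$. Minimizing $t$ subject to $(\bk,t)\in\Lc$ and $\bA+\bB\bk\leq0$ gives a point $\bar\bk$ with $\norm{\bar\bk}\leq(1+\tau)\rho$. Next, maximize $\bA^\top\bl$ subject to $\bl\geq0$ and $((1+\tau)\bB^\top\bl,1)\in\Lc$. Feasible points satisfy $\norm{\bB^\top\bl}\leq1$, and hence $\bA^\top\bl\leq-\bl^\top\bB\bk_{\rm QP}\leq\rho$. The optimal value $\hat\rho$ is at least $\rho/(1+\tau)$, as witnessed by $\bl^*/((1+\tau)\rho)$ if $\rho>0$ and by $\bl=0$ otherwise. Let $\bar\bl$ be $\hat\rho$ times an optimal solution. Then $\Psi(\bar\bl)\geq\hat\rho^2$, so
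\[
 \norm{\bar\bk}^2\leq(1+\tau)^4\hat\rho^2\leq(1+\epsilon)^2\Psi(\bar\bl).
\]
This is~\eqref{eq:pair}. Theorem~\ref{thm:lp} solves the three linear programs within the stated bound.

$\bullet$ \underline{Part (ii):}
For $\epsilon=0$, the pair $(\bk_{\rm QP},\bl^*)$ satisfies~\eqref{eq:pair}. By Carath\'eodory's theorem for cones, $\bl^*$ can be taken to be supported on linearly independent rows of $\bB$. We find it by trying all sets of at most $m$ rows, solving the corresponding linear equations and checking the optimality conditions. Likewise, the optimum of~\eqref{eq:slack} is attained on a minimal face, which is the solution set of at most $m+1$ constraints taken as equations. We compute one solution of each such system, where there is one, and keep the best feasible point. Both searches take $(2N)^{O(m)}$ steps.
\end{proof}

\section{A Universal Formula of Nearly Linear Size}\label{sec:linear}

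In this section we solve Problem~\ref{prob:main}. The plan is that of Clarkson~\cite{Cla95}: solve a small sample of the constraints, double the weight of those that are violated, and repeat. As in~\cite{HSS19}, weights are represented by copies. Three steps need new implementations. A smooth formula does not return an optimal vertex, so we need another way to finish. The samples must be fixed before the data are known. Finally, violated constraints must be copied exactly, although a smooth network cannot decide which ones are violated. The next three lemmas deal with these points in turn.

Let $d=m+1$ and $\Dc=\{\bv\in\real^d:\norm{\bv}_1\leq1\}$. We say that $\bz\in\real^d$ \emph{covers} $\bv\in\real^d$ if $\bv^\top\bz\geq1$, and that it \emph{misses} $\bv$ otherwise. Put $D=3d+4$, and let $\beta$ be the largest power of $1/2$ with $\beta\leq1/(16D^4)$.

The first lemma is a smooth variant of the iterated Radon point method~\cite{CEMST96}. Helly-type arguments are used in a similar way to finish a reweighting scheme in~\cite{KLMY19}.

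\begin{lemma}\ttl{Smooth voting}\label{lem:vote}
Let $K\geq1/\beta$ be a power of two. There is a network of size $K\poly(m)$ and depth $\poly(m)\log K$, regular everywhere, that maps $\bz_1,\dots,\bz_K\in\real^d$ to a positive combination of them. The output covers every $\bv\in\Dc$ that is missed by fewer than $\beta K$ of the inputs.
\end{lemma}

\begin{proof}
$\bullet$ \underline{A block with $D$ inputs:}
Given $\bz_1,\dots,\bz_D$, let $J$ range over the empty set and the three-element subsets of $[D]$. Introduce unknowns $\lambda^J_j$ for $j\in[D]\setminus J$, write $\bz^J=\sum_{j\notin J}\lambda^J_j\bz_j$, and require
\begin{equation}\label{eq:block}
 \lambda_j^J>0,\qquad\sum_{j\notin J}\lambda_j^J>2,\qquad\norm{\bz^J-\bz^\emptyset}_\infty<1
\end{equation}
for all $J$ and $j\notin J$. This is a system of $\poly(m)$ strict affine inequalities in $\poly(m)$ unknowns, and it is always feasible. Indeed, any $d+1$ of the sets $\conv\{\bz_j:j\notin J\}$ have an input in common, since $3(d+1)<D$. By Helly's theorem, all of them have a common point. Multiplying its convex coefficients by $3$ and increasing them slightly gives a solution of~\eqref{eq:block}.

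The block solves~\eqref{eq:block} by the formula of Proposition~\ref{prop:poly}(i), with $\epsilon=\delta=1$, and returns $\bz^\emptyset$. It is regular everywhere and has size $\poly(m)$. If at most three inputs miss $\bv\in\Dc$, choose $J$ containing their indices. Then $\bv^\top\bz^\emptyset\geq\bv^\top\bz^J-1>1$, so the output covers $\bv$.

$\bullet$ \underline{Halving the number of vectors:}
Suppose that $K'=2b/\beta$ vectors remain, where $b\geq1$ is a power of two. Use $K'/2$ blocks, and choose the $D$ inputs of each independently and uniformly from $[K']$. For a fixed set $I\subset[K']$ of $2b$ indices, a block has four or more of its inputs in $I$ with probability at most $D^4\beta^4/24$. The probability that this happens to $b$ or more blocks for some $I$ is at most
\[
 \binom{K'}{2b}\binom{K'/2}{b}\Big(\frac{D^4\beta^4}{24}\Big)^b
 \leq\Big(\frac e\beta\Big)^{3b}\Big(\frac{D^4\beta^4}{24}\Big)^b\leq16^{-b}.
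\]
Fix a wiring for which this event does not occur. If fewer than $\beta K'$ inputs of the layer miss $\bv\in\Dc$, then fewer than $b=\beta K'/2$ outputs miss it. Repeat until $1/\beta$ vectors remain. None of these misses $\bv$, and we return the first. Fewer than $K$ blocks are used, in at most $\log K$ layers.
\end{proof}

The second lemma combines $\varepsilon$-nets~\cite{HW87} with the counting of point configurations in~\cite{GP86}. It uses two standard facts. First, $s\geq1$ real polynomials of degree at most $\Delta\geq1$ in $q\geq2$ variables take at most $(50\Delta s)^q$ sign vectors~\cite[Section~6.2]{Mat02}. Second, the signs of the minors of a real matrix determine which sign vectors occur in its column space; that is, the chirotope of an oriented matroid determines its covectors~\cite[Chapter~3]{OM99}.

\begin{lemma}\ttl{Fixed samples}\label{lem:sample}
Let $L\geq2$ and $\gamma\in(0,1)$. There are $M=O(\gamma^{-2}d^2\log L)$ and tuples $I_1,\dots,I_L\in[L]^M$ with the following property. Let $\bv_1,\dots,\bv_L,\bz_1,\dots,\bz_L\in\real^d$ be any vectors such that $\bz_j$ covers $\bv_i$ whenever $i$ occurs in $I_j$. Then $\bz_j$ misses $\bv_i$ for at most $2\gamma L^2$ pairs $(i,j)$.
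\end{lemma}

\begin{proof}
Put $\Lambda=d\ln\big(50(d+1)(L+2)^{d+1}\big)$ and $M=\lceil4\Lambda/\gamma^2\rceil$. To $\bv_1,\dots,\bv_L$ associate the family
\[
 \Rc=\big\{\{i:\bv_i^\top\bz<1\}:\bz\in\real^d\big\},
\]
which has at most $(50L)^d\leq e^\Lambda$ members. This family is determined by the sign vectors in the column space of the $(L+1)\times(d+1)$ matrix with rows $(\bv_i^\top,-1)$ and $(0,\dots,0,1)$. That matrix has at most $\binom{L+d+2}{d+1}\leq(L+2)^{d+1}$ minors, each of degree at most $d+1$ in $Ld$ variables. Hence at most $e^{L\Lambda}$ different families $\Rc$ arise.

Call a tuple \emph{bad} for $\Rc$ if it avoids some member of $\Rc$ with more than $\gamma L$ elements. A uniformly random tuple is bad with probability at most $e^{\Lambda-\gamma M}\leq e^{-3\Lambda/\gamma}$. Draw $L$ tuples independently. The probability that, for some family, more than $\gamma L$ of them are bad is at most $e^{L\Lambda}2^Le^{-3L\Lambda}<1/15$. Fix a draw for which this does not happen. If $I_j$ is not bad for the family of the given vectors, then $\bz_j$ misses at most $\gamma L$ of them. Such tuples thus contribute at most $\gamma L^2$ pairs, and so do the bad ones.
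\end{proof}

The third lemma moves marked vectors to the front of a list when the marks may be fractional. Uncertain keys also occur in metastability-containing sorting networks~\cite{FFL18}. What we need here is that a fully marked vector arrives unchanged, whatever the other marks are.

\begin{lemma}\ttl{Lossless smooth compaction}\label{lem:compact}
Let $L\geq2$ be a power of two. There is a network of size $O(dL\log^2L)$ and depth $O(\log^2L)$, regular everywhere, that maps pairs $(\bv_i,s_i)\in\real^d\times[0,1]$, $i\in[L]$, to vectors $\hat\bv_1,\dots,\hat\bv_L\in\conv\{\bv_1,\dots,\bv_L\}$. If at most $c\leq L$ of the marks $s_i$ are nonzero, there is an injection $\pi:\{i:s_i=1\}\to[c]$ with $\hat\bv_{\pi(i)}=\bv_i$.
\end{lemma}

\begin{proof}
Batcher's network~\cite{Bat68} sorts $L$ keys in decreasing order with $O(L\log^2L)$ comparators and depth $O(\log^2L)$. Replace each comparator by the map that sends $(\bv,s)$ and $(\bv',s')$ to
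\[
 \big(\bv'+\sigma(2s-1)(\bv-\bv'),\ s+s'-ss'\big)
 \quad\text{and}\quad\big(\bv',\ s'\sigma(2s)\big),
\]
where the first output takes the place of the larger key. Vectors stay in the convex hull and marks stay in $[0,1]$. The first new mark is nonzero exactly when $s$ or $s'$ is, and the second exactly when both are. So the indicators of the nonzero marks are sorted, and at the end all nonzero marks lie in the first $c$ positions.

Place a token on each input with mark $1$. We move the tokens so that each keeps its vector and the mark $1$. At a comparator, a token on the first input has $s=1$ and moves to the first output, which is $(\bv,1)$. A token on the second input has $s'=1$. If $s\geq1/2$, it moves to the second output, which is $(\bv',1)$. If $s<1/2$, it moves to the first output, which is then $(\bv',1)$; in this case the first input carries no token. Tokens therefore never collide, and their final positions define $\pi$.
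\end{proof}

We now assemble the three components.

\begin{proposition}\ttl{Reduction to few constraints}\label{prop:reduce}
Let $N,m\geq1$, $\epsilon\geq0$ and $\ell=\log(2N)$. There is $M\leq\poly(m)\ell^3$ such that any $(M,m,\epsilon)$-formula of size $S_0$ and depth $H_0$ yields an $(N,m,\epsilon)$-formula of size $\poly(m)N\ell(S_0+\ell^3)$ and depth $\poly(m)\ell(H_0+\ell^2)$.
\end{proposition}

\begin{proof}
By repeating constraints, we may assume that $N$ is a power of two with $N\geq16/\beta^2$. This multiplies $N$ and $\ell$ by at most $\poly(m)$. Let $R$ be the power of two with $\ell<\beta R\leq2\ell$. Since $\ell\leq2\sqrt N$, we have $R\leq N$, so $R$ divides $N$. Take $M$ and $I_1,\dots,I_L$ from Lemma~\ref{lem:sample} with $L=2N$ and $\gamma=\beta/(4R)$. Then $M\leq\poly(m)\ell^3$.

Given $\bp\in\Pc_{N,m}$ and $\delta>0$, define
\[
 \bc_i=-\frac{(A_i,\bB_i)}{d+A_i^2+\norm{\bB_i}^2}\in\Dc,\qquad
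 \Vc=\conv\{\bc_1,\dots,\bc_N\}\subset\Dc.
\]
A point $\bk$ belongs to $\Kc_\bp$ if and only if $\bv^\top(1,\bk)>0$ for all $\bv\in\Vc$. The cone
\[
 \Zc=\{t(1,\bk):t>0,\ \norm{\bk}\leq(1+\epsilon)\rho(\bp)+\delta\}
\]
is closed under positive combinations. It suffices to compute a vector in $\Zc$ that covers every $\bc_i$, and then to divide its last $m$ coordinates by the first.

$\bullet$ \underline{The network:}
We keep a list $\bv_1,\dots,\bv_L\in\Vc$. The first $N$ entries are $\bc_1,\dots,\bc_N$. The others are initially equal to $\bc_1$ and are divided into $R$ consecutive segments of length $N/R$. Round $r\in[R]$ has three steps.

\emph{Step 1.} For each $j\in[L]$, apply the given formula, with tolerance $\delta$, to the $M$ inequalities $\bv_i^\top(1,\bk)>0$ indexed by $I_j$. Their solution set contains $\Kc_\bp$. Hence the formula is regular at these data, and its output $\bk_j$ has norm at most $(1+\epsilon)\rho(\bp)+\delta$. The vector
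\[
 \bz_j=\Big(\sum_{i\in I_j}\frac1{\bv_i^\top(1,\bk_j)}\Big)(1,\bk_j)
\]
involves only positive divisors, lies in $\Zc$, and covers $\bv_i$ for every $i$ in $I_j$.

\emph{Step 2.} Apply Lemma~\ref{lem:vote} to $\bz_1,\dots,\bz_L$, and call the output $\bz^{(r)}\in\Zc$. An entry missed by $\bz^{(r)}$ is missed by at least $\beta L$ of the $\bz_j$. By Lemma~\ref{lem:sample}, the number of such entries is at most $2\gamma L/\beta=N/R$.

\emph{Step 3.} Set $s_i=\sigma(2-2\bv_i^\top\bz^{(r)})$. This mark is nonzero only if $\bz^{(r)}$ misses $\bv_i$, and it equals $1$ if $2\bz^{(r)}$ misses $\bv_i$. Apply Lemma~\ref{lem:compact}, with $c=N/R$, and write its first $N/R$ outputs into segment $r$. All other entries are left unchanged, and the list stays in $\Vc$.

After round $R$, apply Lemma~\ref{lem:vote} to $2\bz^{(1)},\dots,2\bz^{(R)}$, and call the output $\bz\in\Zc$.

$\bullet$ \underline{Every constraint is covered:}
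Fix $i\in[N]$. Let $n_r$ be the number of entries equal to $\bc_i$ among the first $N+rN/R$ positions after round $r$. Then $1\leq n_0\leq\dots\leq n_R\leq2N=2^\ell$. If $2\bz^{(r)}$ misses $\bc_i$, the $n_{r-1}$ entries already counted all get the mark $1$. Each is then copied to its own position in segment $r$, so $n_r\geq2n_{r-1}$. This can happen in at most $\ell<\beta R$ rounds. By Lemma~\ref{lem:vote}, $\bz$ covers $\bc_i$.

$\bullet$ \underline{Size and depth:}
One round has size $L\big(S_0+O(Md)+\poly(m)+O(d\ell^2)\big)$ and depth $H_0+\poly(m)\ell^2$. There are $R\leq\poly(m)\ell$ rounds, and the remaining operations fit within the bounds for one round.
\end{proof}

Applying the reduction twice gives our main result.

\begin{theorem}\ttl{Smooth universal formula of nearly linear size}\label{thm:main}
Let $N,m\geq1$ and $\ell=\log(2N)$.
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1]$, there is a network $\kappa$ of size $N\ell^5\poly(m,\log(2/\epsilon))$ and depth $\ell^3\poly(m,\log(2/\epsilon))$ that is regular, and hence $\Cc^\infty$, on $\Pc_{N,m}\times(0,\infty)$. For all $\bp\in\Pc_{N,m}$ and $\delta>0$,
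\[
 A_i+\bB_i^\top\kappa(\bp,\delta)<0\quad(i\in[N]),\qquad
 \norm{\kappa(\bp,\delta)}\leq(1+\epsilon)\rho(\bp)+\delta.
\]
\item[(ii)] The same holds with $\epsilon=0$ for a network of size $C_mN\ell^5$ and depth $C_m\ell^3$, where $C_m$ depends only on $m$.
\end{enumerate}
Only part (i) uses Theorem~\ref{thm:lp}.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:reduce} reduces $N$ constraints to $M_1\leq\poly(m)\ell^3$, and these in turn to $M_2\leq\poly(m)\ell_1^3$, where $\ell_1=\log(2M_1)=O(\log(2m\ell))$.

For (i), Proposition~\ref{prop:poly}(i) gives an $(M_2,m,\epsilon)$-formula of size, and hence depth, $\poly(m,\ell_1,\log(2/\epsilon))$. Any fixed power of $\ell_1$ is $O(m\ell)$. The resulting $(M_1,m,\epsilon)$-formula therefore has size $\ell^4\poly(m,\log(2/\epsilon))$ and depth $\ell\poly(m,\log(2/\epsilon))$. Using these as $S_0$ and $H_0$ gives the stated bounds.

For (ii), fix $m$ and use Proposition~\ref{prop:poly}(ii), both for the $(M_2,m,0)$-formula and for the blocks in Lemma~\ref{lem:vote}. The size of a block then depends only on $m$, so Proposition~\ref{prop:reduce} holds with constants depending on $m$ in place of $\poly(m)$. The innermost formula has size $(2M_2)^{O(m)}$, which for fixed $m$ is polynomial in $\ell_1$. The same computation applies.
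\end{proof}

\begin{remark}\ttl{Optimality}
Let every $\bB_i$ be the first coordinate vector. The system is then feasible for all $\bA$, and the first output of any formula is less than $-\max_iA_i$. This output depends on every $A_i$, so it requires at least $N-1$ binary operations and depth $\log N$. Thus the dependence on $N$ in Theorem~\ref{thm:main} is optimal up to powers of $\log(2N)$.

Division is also necessary. For $N=m=1$, $A_1=1$ and $B_1\neq0$, every solution has $|k|>1/|B_1|$, whereas a network with continuous activations and no division is bounded near $B_1=0$.
\end{remark}

\begin{remark}\ttl{Choice of the wiring}
Randomness enters only through the wirings in Lemmas~\ref{lem:vote} and~\ref{lem:sample}. One application of Proposition~\ref{prop:reduce} needs three of them, since all rounds can share theirs, and each fails with probability at most $1/15$. So, with probability at least $3/5$, a single draw gives a network that is correct for all $\bp\in\Pc_{N,m}$ and all $\delta>0$ simultaneously. Proposition~\ref{prop:poly} involves no random choice.
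\end{remark}

\section{Smooth Safety Filters and Hard-Constrained Neural Networks}\label{sec:control}

In this section we return to the constraints~\eqref{eq:constraints}. Let $\kappa$ be a formula from Theorem~\ref{thm:main}. Let $u_0:\Fc\to\real^m$ be a nominal controller and $\delta:\Fc\to(0,\infty)$ a tolerance, both of class $\Cc^l$. Put $\bar a_i=a_i+b_i^\top u_0$, and let $\bp(\bx)\in\Pc_{N,m}$ collect the coefficients $\bar a_i(\bx),b_i(\bx)$. Define
\begin{equation}\label{eq:filter}
 u(\bx)=u_0(\bx)+\Big(1-\prod_{i=1}^N\sigma\Big(-\frac{\bar a_i(\bx)}{\delta(\bx)}\Big)\Big)\kappa\big(\bp(\bx),\delta(\bx)\big).
\end{equation}
This adds $O(Nm)$ nodes to $\kappa$. We compare $u$ with the QP filter $u_{\rm QP}$, the projection of $u_0(\bx)$ onto the closure of the solution set of~\eqref{eq:constraints}. Write $r(\bx)=\norm{u_{\rm QP}(\bx)-u_0(\bx)}=\rho(\bp(\bx))$.

\begin{proposition}\ttl{Smooth safety filter}\label{prop:filter}
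Under Assumption~\ref{as:main}, the controller~\eqref{eq:filter} is of class $\Cc^l$ and satisfies~\eqref{eq:constraints} on $\Fc$. Moreover, at every $\bx\in\Fc$,
\begin{enumerate}
\item[(i)] $u=u_0$ if $\bar a_i\leq-\delta$ for all $i$;
\item[(ii)] $\norm{u-u_0}\leq(1+\epsilon)r+\delta$ and $\norm{u-u_{\rm QP}}^2\leq((1+\epsilon)r+\delta)^2-r^2$;
\item[(iii)] $\norm{u-\bu^\dagger}\leq(2+\epsilon)\norm{u_0-\bu^\dagger}+\delta$ for every $\bu^\dagger$ that satisfies the nonstrict version of~\eqref{eq:constraints}.
\end{enumerate}
\end{proposition}

\begin{proof}
Regularity follows by composition, and (i) from the definition of $\sigma$. If the product in~\eqref{eq:filter} vanishes, then $u-u_0=\kappa\in\Kc_{\bp(\bx)}$. Otherwise all $\bar a_i$ are negative, so the convex set $\Kc_{\bp(\bx)}$ contains both the origin and $\kappa$, and hence $u-u_0$. This proves~\eqref{eq:constraints}.

The first bound in (ii) holds because $\norm{u-u_0}\leq\norm\kappa$. The second follows from the projection inequality $\norm{u-u_0}^2\geq\norm{u-u_{\rm QP}}^2+r^2$. Finally, $r\leq\norm{u_0-\bu^\dagger}$, so (iii) follows from (ii) and the triangle inequality.
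\end{proof}

\begin{remark}\ttl{Smooth hard-constrained NNs}
Let $\mathcal X\subset\Fc$ be compact, and let $u^\dagger$ be a continuous controller that satisfies the nonstrict constraints on $\mathcal X$, for example the controller of~\cite{MCS25}. By~\cite{LLPS93}, NNs with a smooth nonpolynomial activation approximate $u^\dagger$ uniformly on $\mathcal X$. Take such an NN as $u_0$, together with $\epsilon=1$ and a small constant $\delta$. By Proposition~\ref{prop:filter}(iii), the controllers~\eqref{eq:filter} also approximate $u^\dagger$ uniformly on $\mathcal X$. For every value of the trainable weights, they are of class $\Cc^l$ and satisfy~\eqref{eq:constraints} on all of $\Fc$. These are the three properties asked for in~\cite{MCS25}. The size of the added layer depends on neither the accuracy nor the state dimension.
\end{remark}

\begin{remark}\ttl{Continuity at the origin}
Suppose that the origin lies in the closure of $\Fc$ but not in $\Fc$, as is typical in safe stabilization. Take $u_0=0$ and $\delta(\bx)=\norm\bx^2$. If the constraints jointly have the small control property, meaning that $r(\bx)\to0$ as $\bx\to0$ in $\Fc$, then $u(\bx)\to0$ by Proposition~\ref{prop:filter}(ii). This property of Sontag's formula thus holds for any number of constraints.
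\end{remark}

\section{Conclusions, Limitations, and Future Work}

We have shown that a smooth, nearly minimum-norm solution of any strictly feasible system of $N$ affine inequalities can be computed exactly by one network of size nearly linear in $N$. With the linear programming theorem of~\cite{OpenAI26,LTF26}, the size is also polynomial in the input dimension. Used as an output layer, the network enforces the constraints without losing smoothness or universal approximation.

These are bounds in exact real arithmetic, and we do not claim a practical implementation. The polynomials in $m$ have large degree, the widths in Lemma~\ref{lem:smooth} can be extremely small, and we give no bounds on derivatives. Our formula is not claimed to be real analytic, and, unlike $k^*$, it does not reduce to Sontag's formula for a single constraint. Natural next questions are whether the wiring can be made explicit, whether the logarithmic factors can be removed, and whether a real-analytic formula of polynomial size exists.

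\begin{thebibliography}{99}

\bibitem{Art83} Z.~Artstein. Stabilization with relaxed controls. \emph{Nonlinear Analysis}, 7(11):1163--1173, 1983.

\bibitem{OC19} P.~Ong and J.~Cort\'es. Universal formula for smooth safe stabilization. In \emph{IEEE Conf.\ on Decision and Control}, pages 2373--2378, 2019.

\bibitem{Son89} E.~D. Sontag. A universal construction of Artstein's theorem on nonlinear stabilization. \emph{Systems \& Control Letters}, 13(2):117--123, 1989.

\bibitem{OCAC26} P.~Ong, M.~H. Cohen, A.~D. Ames, and J.~Cort\'es. Construction of universal safe stabilizing formulas with weighted centroid methodology. arXiv:2611.29089, 2026.

\bibitem{WK26} B.~Wang and M.~Krstic. Universal formula families for safe stabilization of single-input nonlinear systems. arXiv:2603.22654, 2026.

\bibitem{Ames17} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Transactions on Automatic Control}, 62(8):3861--3876, 2017.

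\bibitem{Explicit25} P.~Mestres, S.~S. Mousavi, P.~Ong, L.~Yang, E.~Da\c{s}, J.~W. Burdick, and A.~D. Ames. Explicit control barrier function-based safety filters and their resource-aware computation. arXiv:2512.10118, 2025.

\bibitem{MAC25} P.~Mestres, A.~Allibhoy, and J.~Cort\'es. Regularity properties of optimization-based controllers. \emph{European Journal of Control}, 81:101098, 2025.

\bibitem{MCS25} P.~Mestres, J.~Cort\'es, and E.~D. Sontag. Universal formulas for safe control and their neural network approximations. arXiv:2505.24744, 2025.

\bibitem{HardNet} Y.~Min and N.~Azizan. Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807, 2025.

\bibitem{Pinet} P.~D. Grontas, A.~Terpin, E.~C. Balta, R.~D'Andrea, and J.~Lygeros. Pinet: optimizing hard-constrained neural networks with orthogonal projection layers. arXiv:2508.10480, 2025.

\bibitem{CAffNet} Y.~Zhao, J.~Lee, J.~Jeon, and S.~Z. Yong. CAffNet: hard constraint-affine neural networks. arXiv:2605.24437, 2026.

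\bibitem{OpenAI26} OpenAI. Manuscript on a strongly polynomial algorithm for linear programming, 2026. Cited as reported in~\cite{LTF26}.

\bibitem{LTF26} Y.~Li, J.~Tang, and C.~Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

\bibitem{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2):488--499, 1995.

\bibitem{BCSS} L.~Blum, F.~Cucker, M.~Shub, and S.~Smale. \emph{Complexity and Real Computation}. Springer, 1998.

\bibitem{BN01} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26(2):193--205, 2001.

\bibitem{HSS19} K.~Hinnenthal, C.~Scheideler, and M.~Struijs. Fast distributed algorithms for LP-type problems of bounded dimension. arXiv:1904.10706, 2019.

\bibitem{CEMST96} K.~L. Clarkson, D.~Eppstein, G.~L. Miller, C.~Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. \emph{International Journal of Computational Geometry \& Applications}, 6(3):357--377, 1996.

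\bibitem{KLMY19} D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of classification problems. In \emph{Conference on Learning Theory}, 2019.

\bibitem{HW87} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem{GP86} J.~E. Goodman and R.~Pollack. Upper bounds for configurations and polytopes in $\real^d$. \emph{Discrete \& Computational Geometry}, 1:219--227, 1986.

\bibitem{Mat02} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{OM99} A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White, and G.~M. Ziegler. \emph{Oriented Matroids}. Cambridge University Press, 2nd edition, 1999.

\bibitem{FFL18} S.~Friedrichs, M.~F\"ugger, and C.~Lenzen. Metastability-containing circuits. arXiv:1606.06570, 2016.

\bibitem{Bat68} K.~E. Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, pages 307--314, 1968.

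\bibitem{LLPS93} M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6(6):861--867, 1993.

\end{thebibliography}

\end{document}
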